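\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\svd}{svd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{An Elementary Proof of Tight Relaxation\\ for the Frisch-Kalman Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Zhao, Rantzer and Qiu that
their convex relaxation of the Frisch-Kalman problem is tight under a
small-noise condition. The original argument drops the positivity of the
unknown covariance matrix and then relies on the Schmidt-Mirsky theorem. We
keep the positivity. It allows the small singular values to be raised to a
common level, after which the duality bound follows by counting kernel vectors.
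Nothing beyond the spectral theorem is needed. The proof also shows that the
recovered covariance matrix is the unique optimum, and it describes all
solutions of the relaxation.
\end{abstract}

\section{Introduction}
How many linear relations hold among variables that are observed through
uncorrelated noise? In the scheme of Frisch \cite{frisch} and Kalman
\cite{kalman}, the observed covariance matrix is written as
$$\Sigma=\Omega+\Delta,$$
with $\Omega$ positive semi-definite and $\Delta$ nonnegative diagonal, and the
rank of $\Omega$ is to be minimized.

This non-convex problem and its relatives have been treated by trace
minimization \cite{shapiro,ning} and by methods that certify global optimality
\cite{bertsimas}. Grussler, Rantzer and Giselsson \cite{grg} developed a duality
theory for low-rank approximation under convex constraints. Building on it,
Zhao, Rantzer and Qiu \cite{zrq} prescribed the rank, minimized the size of
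$\Delta$, and relaxed the result to a convex problem. Their main theorem
\cite[Theorem~2]{zrq} gives a condition under which this relaxation is tight.
For a low-noise exactness result on a different relaxation, see
\cite{cifuentes}.

In this paper, we prove the theorem of \cite{zrq} without the theory of low-rank
approximation. Since $\Omega\geq0$, the inner product $\langle A,\Omega\rangle$
is monotone in $A$. We may therefore replace $A$ by a larger matrix whose
smallest eigenvalues are all equal, and for such a matrix the required estimate
is immediate.

Section~\ref{sec:pre} fixes the notation and the two optimization problems.
Section~\ref{sec:tight} contains the proof, a converse and an example.
Section~\ref{sec:compare} compares the argument with earlier ones and records
what it borrows. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
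All matrices are real and $n\times n$, and $1\leq r<n$. We write
$\mathbb{S}^n_+$ for the positive semi-definite matrices, $\mathbb{S}^n_0$ for
the symmetric matrices with zero diagonal, and $\mathbb{D}^n_+$ for the
nonnegative diagonal matrices. A matrix $A$ has range $\mathcal{R}(A)$ and
singular values $\sigma_1(A)\geq\dots\geq\sigma_n(A)$. Put
$\langle A,B\rangle=\tr(A^TB)$ and
$$\|A\|=\sigma_1(A),\quad \|A\|_r^2=\sum_{i\leq r}\sigma_i^2(A),\quad
\|A\|_F^2=\langle A,A\rangle.$$
For symmetric $M,N$, the relation $\mathcal{R}(M)\perp\mathcal{R}(N)$ means
$MN=0$. For $M,N\in\mathbb{S}^n_+$,
\begin{equation}\label{eq:psd}
\langle M,N\rangle=\|M^{1/2}N^{1/2}\|_F^2\geq0,
\end{equation}
with equality only if $MN=0$.

The set $\svd_r(A)$ consists of all matrices obtained by keeping the first $r$
terms of a singular value decomposition (SVD) of $A$. If
$\sigma_r(A)>\sigma_{r+1}(A)$, its only element is $A$ times the spectral
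projection of $A^TA$ for the $r$ largest eigenvalues. No approximation property
of this set will be assumed.

\subsection{Reformulation and Relaxation}
Given $\Sigma>0$, the reformulated Frisch-Kalman problem \cite[(4)]{zrq} is
\begin{equation}\label{eq:P}
\begin{aligned}
\min_{\Omega}\ & f(\Omega):=\|\Sigma-\Omega\|_F^2\\
\text{s.t.}\ & \Omega\in\mathbb{S}^n_+,\ \rank(\Omega)\leq r,\
\Sigma-\Omega\in\mathbb{D}^n_+,
\end{aligned}
\end{equation}
and its convex relaxation \cite[(5)]{zrq} is
\begin{equation}\label{eq:D}
\max_{\Lambda\in\mathbb{S}^n_0}\ g(\Lambda):=
-\|\Sigma+\Lambda\|_r^2+2\langle\Lambda,\Sigma\rangle+\|\Sigma\|_F^2.
\end{equation}
A solution $\Lambda$ of \eqref{eq:D} is used to solve \eqref{eq:P} through the
rule $\Omega\in\svd_r(\Sigma+\Lambda)$.

\section{Conditions on Tight Relaxation}\label{sec:tight}
In the next two lemmas, $\Omega$ is any feasible point of \eqref{eq:P},
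$\Lambda\in\mathbb{S}^n_0$ is arbitrary, and
$$A:=\Sigma+\Lambda,\qquad X:=A-\Omega.$$
As $\Sigma-\Omega$ is diagonal,
$\langle\Lambda,\Sigma\rangle=\langle\Lambda,\Omega\rangle$. Expanding $f$ gives
\begin{equation}\label{eq:gap}
f(\Omega)-g(\Lambda)=\|A\|_r^2-2\langle A,\Omega\rangle+\|\Omega\|_F^2.
\end{equation}
The first lemma carries the main idea.

\begin{lemma}\label{lem:bound}
We have $f(\Omega)\geq g(\Lambda)$, with equality only if $X\Omega=0$.
\end{lemma}
\begin{proof}
Let $s=\sigma_r(A)$. Form $B$ from $A$ by keeping the eigenvectors and replacing
each eigenvalue $a$ with $\max\{|a|,s\}$. Then
$$B\geq A,\qquad B\geq sI,\qquad \|B\|_F^2=\|A\|_r^2+(n-r)s^2.$$
Take an orthonormal basis $u_1,\dots,u_n$ with $\Omega u_i=0$ for $i>r$. By
\eqref{eq:gap} and $\langle B-A,\Omega\rangle\geq0$,
\begin{align*}
f(\Omega)-g(\Lambda)&\geq\|B-\Omega\|_F^2-(n-r)s^2\\
&=\sum_{i\leq r}\|(B-\Omega)u_i\|^2+\sum_{i>r}\big(\|Bu_i\|^2-s^2\big).
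\end{align*}
Every summand is nonnegative, which proves the inequality.

If equality holds, then $(B-A)\Omega=0$ by \eqref{eq:psd}. Moreover, $B-\Omega$
vanishes on $u_1,\dots,u_r$, whose span contains $\mathcal{R}(\Omega)$, so
$(B-\Omega)\Omega=0$. Subtracting gives $X\Omega=0$.
\end{proof}

Once $X\Omega=0$, deciding whether the gap vanishes only requires sorting
numbers.

\begin{lemma}\label{lem:equal}
The following are equivalent:
\begin{enumerate}
\item[(a)] $\mathcal{R}(X)\perp\mathcal{R}(\Omega)$ and
$\|X\|\leq\sigma_r(\Omega)$;
\item[(b)] $\Omega\in\svd_r(A)$;
\item[(c)] $f(\Omega)=g(\Lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $X\Omega=0$, because each statement implies it: (b) by the
orthogonality of singular vectors, and (c) by Lemma~\ref{lem:bound}. The
spectral decompositions of $\Omega$ and $X$ then add up to an SVD of $A$, up to
signs, order and zero terms. Also, \eqref{eq:gap} reduces to
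$\|A\|_r^2-\|\Omega\|_F^2$.

If $\|X\|\leq\sigma_r(\Omega)$, the terms of $\Omega$ can be listed first (and
$X=0$ if $\rank(\Omega)<r$), so (b) and (c) hold. If $\|X\|>\sigma_r(\Omega)$,
exchanging $\sigma_r(\Omega)$ for $\|X\|$ shows that $\|A\|_r>\|\Omega\|_F$, so
both fail.
\end{proof}

We now obtain \cite[Theorem~2]{zrq}. The hypothesis below is the condition
$\Sigma\in\mathcal{S}_{\hat\Omega}$ of that paper, written out. Uniqueness is an
addition to the original statement.

\begin{theorem}\label{thm:main}
Let $\Sigma=\hat\Omega+\Delta>0$, where $\hat\Omega\in\mathbb{S}^n_+$ has rank
$r<n$ and $\Delta\in\mathbb{D}^n_+$. Suppose that
$\Lambda^\star\in\mathbb{S}^n_0$ satisfies
\begin{equation}\label{eq:hyp}
\|\Delta+\Lambda^\star\|<\sigma_r(\hat\Omega),\qquad
\mathcal{R}(\Delta+\Lambda^\star)\perp\mathcal{R}(\hat\Omega).
\end{equation}
Then:
\begin{enumerate}
\item problems \eqref{eq:P} and \eqref{eq:D} have the same optimal value,
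attained at $\hat\Omega$ and $\Lambda^\star$, respectively;
\item every solution $\Lambda$ of \eqref{eq:D} solves \eqref{eq:P} through
$\hat\Omega\in\svd_r(\Sigma+\Lambda)$;
\item $\svd_r(\Sigma+\Lambda^\star)=\{\hat\Omega\}$, and $\hat\Omega$ is the
only solution of \eqref{eq:P}.
\end{enumerate}
\end{theorem}
\begin{proof}
The matrix $\hat\Omega$ is feasible, and the pair $(\hat\Omega,\Lambda^\star)$
satisfies (a). Hence $f(\hat\Omega)=g(\Lambda^\star)$, and Lemma~\ref{lem:bound}
gives 1). Every pair of solutions $(\Omega,\Lambda)$ therefore satisfies (c),
hence (b), which gives 2). Finally, the SVD in the proof of
Lemma~\ref{lem:equal} shows that
$$\sigma_{r+1}(\Sigma+\Lambda^\star)=\|\Delta+\Lambda^\star\|
<\sigma_r(\hat\Omega)=\sigma_r(\Sigma+\Lambda^\star).$$
Thus $\svd_r(\Sigma+\Lambda^\star)$ is a singleton. It contains every solution
of \eqref{eq:P} by (b), which gives 3).
\end{proof}

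\subsection{Refined Analysis}
Since Lemma~\ref{lem:equal} is an equivalence, condition \eqref{eq:hyp} is also
necessary, apart from its strictness.

\begin{corollary}\label{cor}
Let $\hat\Omega$ be feasible for \eqref{eq:P} and $\Delta=\Sigma-\hat\Omega$.
Then $g$ attains the value $f(\hat\Omega)$ if and only if some
$\Lambda\in\mathbb{S}^n_0$ satisfies
$$\|\Delta+\Lambda\|\leq\sigma_r(\hat\Omega),\qquad
\mathcal{R}(\Delta+\Lambda)\perp\mathcal{R}(\hat\Omega).$$
In that case these $\Lambda$ are exactly the solutions of \eqref{eq:D}. For each
of them, the feasible elements of $\svd_r(\Sigma+\Lambda)$ are exactly the
solutions of \eqref{eq:P}.
\end{corollary}
\begin{proof}
Combine Lemma~\ref{lem:bound} with (a)$\Leftrightarrow$(c) for the first two
claims, and with (b)$\Leftrightarrow$(c) for the third.
\end{proof}

The lemmas do not use the sign of the diagonal matrix $\Sigma-\Omega$. The
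results therefore also hold for Shapiro's variant \cite{shapiro,zrq}, in which
$\mathbb{D}^n_+$ is replaced by the set of all diagonal matrices.

\subsection{Case Study}
The following example shows that Theorem~\ref{thm:main} cannot be strengthened to
say that every solution of \eqref{eq:D} satisfies \eqref{eq:hyp}, or that every
truncated SVD is feasible. Let $n=4$, $r=1$,
$$e=(1,1,1,1)^T,\qquad w=(1,1,-1,-1)^T,$$
and take $\hat\Omega=ee^T$ and $\Delta=I$. For $\Lambda^\star=(I-ee^T)/3$, the
matrix $\Delta+\Lambda^\star$ annihilates $e$ and has norm
$4/3<4=\sigma_1(\hat\Omega)$. Thus \eqref{eq:hyp} holds.

Now take $\Lambda=ww^T-I$. Then $\Delta+\Lambda=ww^T$ annihilates $e$ and has
norm exactly $4$, so $\Lambda$ also solves \eqref{eq:D} by Corollary~\ref{cor}.
The set
$$\svd_1(\Sigma+\Lambda)=\svd_1(ee^T+ww^T)$$
contains $\hat\Omega$, as it must, but it also contains the infeasible matrix
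$ww^T$.

Note also that the theorem, here as in \cite{zrq}, concerns \eqref{eq:P} at the
prescribed $r$, which need not be the minimum rank. For instance,
$\hat\Omega=\diag(2,0)$, $\Delta=\diag(0,1)$ and $\Lambda^\star=0$ satisfy
\eqref{eq:hyp}, although $\Sigma$ is itself diagonal.

\section{Comparison with Existing Proofs}\label{sec:compare}
\subsection{The Original Proof}
The proof in \cite{zrq} introduces a Lagrangian, exchanges a minimum and a
maximum, and removes the constraint $\Sigma\geq\Omega\geq0$. It then uses the
Schmidt-Mirsky (Eckart-Young) theorem \cite{ey,stewart} twice. The optimal
approximation error gives the duality bound, and the description of all best
approximations gives the recovery rule \cite[Theorem~1]{zrq}.
Lemma~\ref{lem:bound} takes the place of the Lagrangian argument and of both
appeals to that theorem. We retain the observation of \cite[Lemma~2]{zrq} that
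SVDs with orthogonal ranges can be merged, which underlies
Lemma~\ref{lem:equal}.

\subsection{Standard Low-Rank Approximation}
The inequality in Lemma~\ref{lem:bound} is not new. It is the Eckart-Young bound
for a symmetric matrix and a positive semi-definite approximant. The saving is
that this case suffices and is easier than the general one.

Testing on the kernel of the approximant is a classical device from the
spectral-norm version of that bound. Applied term by term to $A$, it only gives
$\|A-\Omega\|_F^2\geq(n-r)\sigma_n^2(A)$. The sharp bound
$\sum_{i>r}\sigma_i^2(A)$ is usually reached through an inequality of Weyl, Ky
Fan or von Neumann, and finding all minimizers requires a further study of
equality. For $B$ the crude bound and the sharp bound coincide, and the equality
case can be read from the same display.

\subsection{Duality for the $r$-Norm}
Tightness could also be derived from \cite[Proposition~3]{grg}, after showing
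that $\Lambda^\star$ is dual optimal. That theory rests on Fenchel duality, the
subdifferential of the $r$-norm and, again, the Schmidt-Mirsky theorem.

Flattening the tail of a spectrum has a precedent in the same paper. Our $B^2$
is the matrix $T^\star$ in \cite[Section~V]{grg}, where it serves to represent
$\|\cdot\|_r^2$ by a semi-definite program. The step taken here is to pair its
square root with $\Omega\geq0$.

\section{Conclusion and Future Work}\label{sec:conclusion}
The tightness theorem of \cite{zrq} follows from the positivity of the covariance
matrix and the dimension of its kernel. The argument uses $B\geq A$ but not
$B\geq-A$. This suggests studying the relaxation in which only the positive
eigenvalues of $\Sigma+\Lambda$ are penalized, and asking how much more noise it
tolerates.

\end{document}
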